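# The Anchor-Robust Project Scheduling Problem between Budgeted and Box Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-Robust Project Scheduling Problem (AnchRobPSP) asks for a baseline schedule that meets a deadline and guarantees the starting times of a max-weight set of jobs. It is polynomial when all jobs may be disrupted together, and NP-hard when only one may be. This work determines what happens in between, in terms of the uncertainty budget Γ and the depth h of the project, that is, the largest number of uncertain jobs that precede a job along one path. For every Γ ≥ 1, AnchRobPSP is shown to be polynomial up to depth Γ+1 and strongly NP-hard at depth Γ+2. For h = q(Γ+1)+r with q ≥ 1 and 0 ≤ r ≤ Γ, a polynomial algorithm based on minimum cuts achieves the approximation ratio q + r/(r+1). Under the Unique Games Conjecture, any smaller ratio is NP-hard to achieve, for every fixed Γ and h ≥ Γ+2, even with unit weights and identical deviations. It is also shown that a set of jobs can be anchored whenever each of its subsets of at most ⌊h/(Γ+1)⌋+⌈h/(Γ+1)⌉ jobs can. Finally, for fixed h and Γ and under the same conjecture, the best ratio for minimizing the weight of non-anchored jobs is determined within a factor of two.

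## 1 Introduction

A planner who promises starting times to subcontractors must decide how many disruptions the promises should withstand. This choice determines which promises can be kept. It also determines how difficult it is to select them, and that second effect is the subject of this work.

We use the model of Bendotti, Chrétienne, Fouilhoux and Pass-Lanneau (Bendotti et al. (2023)). A set J of n jobs is ordered by an acyclic precedence graph G with source s and sink t. Job i has a nominal processing time $p_i\ge0$, a deviation $\hat\delta_i\ge0$ and an anchoring weight $a_i\ge0$. For an integer budget Γ ≥ 1, the budgeted uncertainty set of Bertsimas and Sim (2004) is
$$\Delta=\Big\{(\hat\delta_iu_i)_{i\in J}\ :\ u\in\{0,1\}^J,\ \sum_{i\in J}u_i\le\Gamma\Big\}.$$
A *baseline schedule* is a schedule for processing times p that ends by a given deadline M. A set H ⊆ J is *anchored* with respect to it if, for each δ ∈ Δ, some schedule for processing times p+δ starts the jobs of H at their baseline times. AnchRobPSP is to choose a baseline schedule and an anchored set H so as to maximize a(H).

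Bendotti et al. (2023) treated the two extreme budgets. For Γ = n, which amounts to box uncertainty, their Algorithm A⁺ is exact and polynomial. For Γ = 1 the problem is NP-hard. Their experiments use intermediate budgets, and the optimum is often observed to reach its box value early. This suggests the following question: *how far below the box can the budget go before the problem becomes hard, and how fast does its approximability then deteriorate?*

The budget has to be compared with the length of the paths of the project. Call job i *uncertain* if $\hat\delta_i>0$. The *level* ℓ(j) of job j is the largest number of uncertain jobs other than j on an s–j path, with ℓ(s) = 0. The *depth* of the instance is the largest level of a job. If all jobs are uncertain, the depth is one less than the number of jobs in a longest chain.

When the depth is at most Γ, the budget is irrelevant and A⁺ is exact. At depth Γ+1 that algorithm already has no guarantee. To see this, take p = 0, M = Γ, and a path of Γ+1 jobs with unit deviations followed by one job that carries all the weight. The last job can be anchored against budget Γ, but not against the box.

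Some related results are known. Bendotti et al. (2023) give algorithms for special cases on paths and series-parallel graphs. Bendotti et al. (2021) solve the case where Γ = 1, deviations are identical and all s–t paths are critical. Bendotti, Brunod Indrigo, Chrétienne and Escoffier prove inapproximability results for finding a max-weight anchored set in a given schedule when durations are time-dependent. The algorithms below place no restriction on the graph or on the numerical data.

The closest work in spirit is that of Daboul, Held and Vygen (2023) on a different problem, the discrete time-cost tradeoff problem. For depth d they obtain ratio d/2 and a lower bound of (d+2)/4, the latter from a theorem of Svensson (2013). We use the same theorem, and Section 5 follows their approach. Splitting an instance into tractable groups of layers is classical (Hochbaum (1983), Baker (1994)). Antichains were first used to compute anchored sets by Bendotti et al. (2017).

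For h ≥ Γ+1, write h = q(Γ+1)+r with 0 ≤ r ≤ Γ, and let
$$\rho(h,\Gamma)=q+\frac r{r+1}.$$
Let ρ(h,Γ) = 1 for h ≤ Γ. Thus ρ(h,1) = h/2 for h ≥ 2, and for Γ = 3 the first values are as follows.

| h | ≤ 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| ρ(h,3) | 1 | 3/2 | 5/3 | 7/4 | 2 | 5/2 | 8/3 | 11/4 | 3 |

The contributions are the following.

1. We locate the complexity threshold for every budget. AnchRobPSP is polynomial up to depth Γ+1 and strongly NP-hard at depth Γ+2.

2. We determine the approximability beyond the threshold. On instances of depth h, a polynomial algorithm finds an anchored set whose weight is at least the optimum divided by ρ(h,Γ). Under the Unique Games Conjecture (UGC) of Khot (2002), any smaller ratio is NP-hard to achieve, for every fixed Γ and h ≥ Γ+2.

3. We find the largest possible size of a minimal set of jobs that cannot be anchored. For the problem of minimizing the weight of non-anchored jobs, this leads to an upper bound and a UGC-based lower bound on the approximation ratio that differ by a factor less than two.

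A proof of the UGC has been given in a recent preprint (OpenAI (2026)). We keep it as an explicit hypothesis wherever it is used.

All lower bounds hold with unit weights, a case left open in the preprint version of Bendotti et al. (2023). We do not claim strong NP-hardness in itself as new, since to our recollection a reduction from the stable set problem appears in Pass-Lanneau (2021). The contribution is the exact threshold and the exact ratio.

Section 2 studies the sets that cannot be anchored. Section 3 proves the lower bounds and Section 4 gives the matching algorithms. Section 5 treats the minimization objective.

## 2 Levels and Obstructions for the Anchor-Robust Project Scheduling Problem

Write i ≺ j if i ≠ j and G has an i–j path. The length of such a path is the total processing time of its jobs other than j. For i ≺ j, let $L^0_{ij}$ and $L^+_{ij}$ be the longest i–j path lengths for processing times $p$ and $p+\hat\delta$ respectively. Let $L^\Delta_{ij}$ be the maximum over δ ∈ Δ of the longest i–j path length for p+δ. All these values are computable in polynomial time (see Bendotti et al. (2023)). We assume $L^0_{st}\le M$, so that a baseline schedule exists.

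A set of jobs is *feasible* if it is anchored with respect to some baseline schedule. For a chain C of jobs $c_1\prec\dots\prec c_m$, put $c_0=s$ and
$$\operatorname{len}(C)=\sum_{i=1}^m L^\Delta_{c_{i-1}c_i}+L^0_{c_mt}.$$

**Proposition 1** (Bendotti et al. (2023), Theorem 1). *A set H is feasible if and only if len(C) ≤ M for every chain C ⊆ H. Equivalently, there are numbers $(x_j)_{j\in H}$ such that*
$$L^\Delta_{sj}\le x_j\le M-L^0_{jt}\quad(j\in H),\qquad x_j-x_i\ge L^\Delta_{ij}\quad(i,j\in H,\ i\prec j).\tag{1}$$

Given a feasible set, a suitable baseline schedule is found by a longest path computation. We therefore only need to compute the set.

### 2.1 Longest Paths between Levels

**Lemma 1.**

*(a) For i ≺ j ≺ k,*
$$L^0_{ik}\ge L^0_{ij}+L^0_{jk},\qquad L^+_{ik}\ge L^+_{ij}+L^+_{jk},\qquad L^\Delta_{ik}\ge L^0_{ij}+L^\Delta_{jk}.$$

*(b) Let i ∈ J∪{s} and j ∈ J with i ≺ j. Then ℓ(i) ≤ ℓ(j) and $L^\Delta_{ij}\le L^+_{ij}$. If ℓ(j)−ℓ(i) ≤ Γ then $L^\Delta_{ij}=L^+_{ij}$. If ℓ(j) = ℓ(i) then $L^\Delta_{ij}=L^0_{ij}$.*

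*Proof.* Part (a) follows by concatenating paths, since deviations are non-negative. For (b), the inequality $L^\Delta_{ij}\le L^+_{ij}$ holds because $\hat\delta$ bounds Δ. Append any i–j path P to an s–i path attaining ℓ(i). This shows that P has at most ℓ(j)−ℓ(i) uncertain jobs other than j. If there are at most Γ of them, they can all be disrupted together. If there are none, the length of P does not depend on δ. ∎

### 2.2 Obstructions

An *obstruction* is an inclusion-minimal infeasible set of jobs. By Proposition 1, it is a nonempty chain C with len(C) > M whose proper subchains all have length at most M. A set is feasible if and only if it contains no obstruction.

**Lemma 2.** *Let $c_1\prec\dots\prec c_m$ be an obstruction and $c_0=s$. Then*

*(a) $\ell(c_i)>\ell(c_{i-1})$ for 1 ≤ i ≤ m;*

*(b) $\ell(c_{i+1})\ge\ell(c_{i-1})+\Gamma+1$ for 1 ≤ i < m.*

*Proof.* We show that if either assertion fails at i, then deleting $c_i$ does not decrease the length of the chain, which is a contradiction.

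If (a) fails, then $L^\Delta_{c_{i-1}c_i}=L^0_{c_{i-1}c_i}$ by Lemma 1(b). The claim follows from the third inequality of Lemma 1(a) if i < m, and from the first one if i = m.

If (b) fails, Lemma 1 gives
$$L^\Delta_{c_{i-1}c_{i+1}}=L^+_{c_{i-1}c_{i+1}}\ge L^+_{c_{i-1}c_i}+L^+_{c_ic_{i+1}}\ge L^\Delta_{c_{i-1}c_i}+L^\Delta_{c_ic_{i+1}}.\qquad∎$$

By (a), no obstruction contains a job of level 0. Such jobs can thus be added to any feasible set.

Define $\lambda_0=0$, $\lambda_1=1$ and $\lambda_{i+1}=\lambda_{i-1}+\Gamma+1$. The sequence $\lambda_1,\lambda_2,\dots$ is 1, Γ+1, Γ+2, 2Γ+2, 2Γ+3, …, and the number of its terms not exceeding h is
$$N=N(h,\Gamma)=\Big\lfloor\frac h{\Gamma+1}\Big\rfloor+\Big\lceil\frac h{\Gamma+1}\Big\rceil.$$

**Theorem 1.** *In an instance of depth at most h, a set of jobs is feasible if and only if all its subsets of size at most N are feasible.*

*Proof.* By Lemma 2 and induction, an obstruction satisfies $\ell(c_i)\ge\lambda_i$ for all i. Hence it has at most N jobs. ∎

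The bound N is shown to be attained at the end of Section 3.1.

## 3 Complexity of AnchRobPSP for Given Depth and Budget

Throughout this section Γ ≥ 1 and h ≥ Γ+1 are fixed. An instance is *uniform* if all anchoring weights equal one and all jobs have the same positive deviation.

### 3.1 From Digraphs to Projects

A *leveled digraph* is a digraph Q = (U,F) with a map λ : U → {1} ∪ {Γ+1,…,h} that strictly increases along arcs. A u–v path of Q with at least one arc is *short* if it is a single arc or if λ(v)−λ(u) ≤ Γ.

Let ω ≥ 0 be an integer. A set X ⊆ U is *ω-admissible* if there is a map y : X → [0,ω] such that $y_v-y_u\ge m$ whenever Q has a short path with m arcs from u ∈ X to v ∈ X. The inner vertices of the path need not belong to X. In particular, X is 0-admissible if and only if no short path has both ends in X.

**Lemma 3.** *Fix ω ≥ 0. Given a leveled digraph Q and an integer B ≥ 1, one can build a uniform instance with budget Γ and depth at most h, in time polynomial in B and the size of Q, such that:*

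*(a) the jobs are B copies of each vertex of Q, together with $n_0$ auxiliary jobs, where $n_0$ does not depend on B;*

*(b) a set of copies is feasible if and only if the vertices it represents form an ω-admissible set;*

*(c) all numerical data are integers bounded by a function of h and ω.*

*Proof.* Suppose first that B = 1. Let D = h+ω+1, give every job deviation D, and let M = Dh+1+ω. Add to Q the source s with λ(s) = 0, and a *root arc* (s,u) for every u ∈ U. For each arc e = (u,v), root arcs included, put
$$\sigma_e=\lambda(v)-\lambda(u),\qquad \gamma_e=\min\{\Gamma,\sigma_e\}.$$
The project is as follows.

- Each u ∈ U is a job with $p_u=1$.
- Each arc e ∈ F is subdivided by $\sigma_e-1$ auxiliary jobs, and each root arc e by $\sigma_e$ auxiliary jobs. The first of them has processing time $D(\sigma_e-\gamma_e)$ and the others have processing time 0. An arc that receives no job has $\sigma_e-\gamma_e=0$.
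- If λ(u) < h, then u is joined to t through one auxiliary job of processing time D(h−λ(u)). Otherwise u is joined directly to t.

Every s–u path has exactly λ(u) jobs before u. Hence the depth is at most h.

Consider a path from u ∈ U∪{s} to v ∈ U in the extended digraph. Let m be its number of arcs in F, let σ = λ(v)−λ(u), and let γ be the sum of $\gamma_e$ over all its arcs. The corresponding path of the project has nominal length m+D(σ−γ), and it has σ jobs other than v. Its worst-case length is therefore
$$D\sigma+m-D\big(\gamma-\min\{\Gamma,\sigma\}\big).\tag{2}$$
If the path is a single arc or if σ ≤ Γ, then γ = min{Γ,σ}. Otherwise γ ≥ Γ+1: either every arc has $\gamma_e=\sigma_e$, so that γ = σ > Γ, or one arc contributes Γ and another contributes at least 1.

We now compute the bounds in (1). The root arc to v has worst-case length Dλ(v). Any other s–v path has at least two arcs and σ = λ(v) > Γ, so its worst-case length is at most Dλ(v)+m−D < Dλ(v). Thus
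$$L^\Delta_{sv}=D\lambda(v).$$
Nominal lengths are at most Dσ because m ≤ γ. Hence
$$L^0_{vt}=1+D(h-\lambda(v)).$$
Every s–t path meets U, so these two equalities also give $L^0_{st}\le M$.

Put $y_v=x_v-D\lambda(v)$. The first condition of (1) becomes $0\le y_v\le\omega$. By (2), a short u–v path with m arcs imposes $y_v-y_u\ge m$. Any other u–v path imposes a lower bound on $y_v-y_u$ of at most m−D < −ω, which always holds. This proves (b) for B = 1.

For larger B, replace each job u ∈ U by B pairwise incomparable copies, each with the same predecessors and successors as u. Longest path values are unchanged, and a chain contains at most one copy of each vertex. Hence (b) follows from Proposition 1. ∎

Let α be the largest size of an ω-admissible set. The optimum of the instance of Lemma 3 satisfies
$$B\alpha\le\mathrm{OPT}\le B\alpha+n_0.\tag{3}$$

One special case will be used several times. If Q only uses the levels $\lambda_1,\dots,\lambda_N$, then every path with at least two arcs rises by at least Γ+1, so the short paths are exactly the arcs. In this case,
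$$X\text{ is }\omega\text{-admissible}\iff Q[X]\text{ has no path with }\omega+2\text{ vertices}.\tag{4}$$
For example, let Q be a single path through $\lambda_1,\dots,\lambda_N$, with ω = N−2 and B = 1. Then U is an obstruction of size N. So Theorem 1 is best possible for every h ≥ Γ+1.

### 3.2 Strong NP-Hardness at Depth Γ+2

**Theorem 2.** *For every fixed Γ ≥ 1, AnchRobPSP is strongly NP-hard on uniform instances of depth at most Γ+2.*

*Proof.* Subdividing every edge of a graph twice increases its stability number by the number of edges (Poljak (1974)). The resulting graph splits into three stable sets: the original vertices, the first new vertex of each edge, and the second new vertex of each edge. Give these sets the levels 1, Γ+1 and Γ+2, and orient the edges by increasing level. By (4), the 0-admissible sets are the stable sets. With $B=n_0+1$, inequality (3) shows that the stability number is ⌊OPT/B⌋. ∎

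### 3.3 Hardness of Approximation

We use the following result. It is Theorem 4.2 of Svensson (2013), with the completeness property established in the proof of his Lemma 4.3 (numbering of the arXiv version). See also Guruswami and Lee (2016).

**Proposition 2** (Svensson (2013)). *Assume the UGC. For every integer k ≥ 2 and every ε > 0, it is NP-hard to distinguish the following two cases for a digraph (V,E).*

*Yes: there is a partial coloring f of V by $\mathbb Z_k$ in which each color is used at least (1−ε)|V|/k times, and f(v) = f(u)+1 for every arc (u,v) with both ends colored.*

*No: every set of at least ε|V| vertices contains a directed cycle.*

**Theorem 3.** *Assume the UGC. For all fixed Γ ≥ 1, h ≥ Γ+2 and η > 0, it is NP-hard to approximate AnchRobPSP within ratio ρ(h,Γ)−η on uniform instances of depth at most h.*

*Proof.* Write h = q(Γ+1)+r with 0 ≤ r ≤ Γ, and let k = max{2, r+1}. Note that k ≤ Γ+1. Let b(l) denote the remainder of l modulo Γ+1, and let
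$$I=\{l:\ \Gamma+1\le l\le h,\ b(l)<k\}.$$
Then |I| = qk if r ≥ 1, and |I| = 2q−1 if r = 0. In both cases
$$\frac{|I|+k-1}{k}=\rho(h,\Gamma).\tag{5}$$

*Relations with all shifts.* Let (V,E) be a digraph from Proposition 2 and let $W=V^{k-1}$. Let $E_0=\{(w,w):w\in W\}$. For 1 ≤ b < k, let $E_b$ consist of the pairs (w,w′) such that $(w_b,w'_b)\in E$ and all other coordinates of w and w′ agree.

In the Yes case, define
$$g(w)=\sum_{b=1}^{k-1}b\,f(w_b)\in\mathbb Z_k$$
whenever all coordinates of w are colored. The first coordinate has coefficient 1, so g takes each value at least $(1-\varepsilon)^{k-1}|W|/k$ times. Moreover g(w′) = g(w)+b for every $(w,w')\in E_b$ on which g is defined.

In the No case, every set Y ⊆ W of size at least ε|W| contains both ends of a pair of $E_b$, for each b. This is clear for b = 0. For b ≥ 1, averaging lets us fix all coordinates but the b-th so that at least ε|V| elements of Y remain. Their b-th coordinates contain a cycle, and hence an arc.

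*The leveled digraph.* Let U = W×({1}∪I), where (w,l) has level l. There are three kinds of arcs:

- (i) (w,l) → (w,l′), for l < l′ in I with b(l) ≠ b(l′);
- (ii) (w,l) → (w′,l′), for l < l′ in I with b(l) = b(l′) and $(w,w')\in E_1$;
- (iii) (w,1) → (w′,l), for l ∈ I and $(w,w')\in E_{b(l)}$.

Take ω = 0.

*Yes case.* Using only those w at which g is defined, let
$$X=\{(w,1):g(w)\ne0\}\ \cup\ \{(w,l):l\in I,\ g(w)=b(l)\}.$$
By (5), $|X|\ge(1-\varepsilon)^{k-1}\rho(h,\Gamma)|W|$.

No arc has both ends in X. For kind (i), g(w) would take two different values. For kind (ii), we would have g(w′) = g(w)+1 ≠ b(l′). For kind (iii), we would have g(w′) = g(w)+b(l) ≠ b(l).

Now consider a short path with at least two arcs. It rises by at most Γ. It cannot start at level 1, since it would then end at level Γ+2 or higher. It cannot use an arc of kind (ii), since such an arc rises by at least Γ+1. So it uses only arcs of kind (i), and joins (w,l) to (w,l′) with 0 < l′−l ≤ Γ. Then b(l) ≠ b(l′), and its ends are not both in X. Hence X is 0-admissible.

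*No case.* Let X be 0-admissible and let $X_l=\{w:(w,l)\in X\}$. Between any two levels l < l′ of Q, the arcs form a copy of some $E_b$. Therefore $|X_l\cap X_{l'}|<\varepsilon|W|$, and
$$|X|\le\Big|\bigcup_lX_l\Big|+\sum_{l<l'}|X_l\cap X_{l'}|\le(1+h^2\varepsilon)|W|.\tag{6}$$

Finally apply Lemma 3 with $B=\lceil n_0/\varepsilon\rceil$. By (3), the optimum is at least $(1-\varepsilon)^{k-1}\rho(h,\Gamma)B|W|$ in the Yes case, and at most $(1+h^2\varepsilon+\varepsilon)B|W|$ in the No case. The ratio of these bounds tends to ρ(h,Γ) as ε tends to 0. ∎

## 4 Algorithms for AnchRobPSP

In this section h and Γ are part of the input. For a set A of levels, let J[A] be the set of jobs whose level lies in A. We first find a max-weight feasible subset of J[A] for two kinds of sets A. Feasibility always refers to the whole project: the other jobs are still present and may still be disrupted.

### 4.1 Two Polynomial Subproblems

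**Lemma 4.** *If A consists of Γ+1 consecutive levels, a max-weight feasible subset of J[A] can be found in polynomial time.*

*Proof.* By Lemma 1(b), $L^\Delta_{ij}=L^+_{ij}$ for all i ≺ j in J[A]. Set $L^+_{jj}=0$. Let P be the set of pairs (j,τ) such that j ∈ J[A],
$$L^\Delta_{sj}\le\tau\le M-L^0_{jt},\qquad\text{and}\qquad\tau=L^\Delta_{si}+L^+_{ij}\ \text{ for some } i\in J[A],\ i\preceq j.$$
There are at most n² pairs. Give (j,τ) the weight $a_j$, and define
$$(i,\tau)\lhd(j,\tau')\iff i\preceq j\ \text{ and }\ \tau'<\tau+L^+_{ij}.$$
This relation is irreflexive, and it is transitive by Lemma 1(a). It is thus a strict partial order on P.

Two distinct pairs with the same job are comparable. So an antichain assigns one time to each of its jobs, and these times satisfy (1). Its jobs form a feasible set of the same weight.

Conversely, let H ⊆ J[A] be feasible and let x satisfy (1). For j ∈ H, put
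$$\tau_j=\max\{L^\Delta_{si}+L^+_{ij}:\ i\in H,\ i\preceq j\}.$$
By (1) we have $L^\Delta_{sj}\le\tau_j\le x_j$, so $(j,\tau_j)\in P$. By Lemma 1(a), $\tau_k\ge\tau_j+L^+_{jk}$ for j ≺ k in H. The pairs $(j,\tau_j)$ thus form an antichain of weight a(H).

It remains to find a max-weight antichain of P. This is a standard minimum cut computation (Schrijver (2003), Chapter 14). ∎

**Theorem 4.** *AnchRobPSP is solvable in polynomial time on instances of depth at most Γ+1.*

*Proof.* Apply Lemma 4 with A = {1,…,Γ+1}, and add the jobs of level 0. ∎

Partitioning the positive levels into blocks of Γ+1 would give the ratio ⌈h/(Γ+1)⌉. Reaching ρ(h,Γ) requires a second subproblem.

**Lemma 5.** *If A = {1,…,Γ}∪{l} with l > Γ, a max-weight feasible subset of J[A] can be found in polynomial time.*

*Proof.* Let $c_1\prec\dots\prec c_m$ be an obstruction in J[A] with m ≥ 2. Lemma 2(b) gives $\ell(c_2)\ge\Gamma+1$, so $\ell(c_2)=l$. Lemma 2(a) then gives m = 2 and $\ell(c_1)\le\Gamma$.

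Remove the jobs j for which {j} is infeasible, and join two remaining jobs by an edge if they form an infeasible pair. The resulting graph is bipartite, with level l on one side. Its stable sets are exactly the feasible subsets of J[A]. A max-weight stable set of a bipartite graph is found by a minimum cut. ∎

### 4.2 An Approximation Algorithm for Any Depth

Let the depth be h = q(Γ+1)+r, with q ≥ 1 and 0 ≤ r ≤ Γ. Consider the following 2q+r sets of levels:
$$\begin{aligned}
A_i&=\{(i-1)(\Gamma+1)+1,\dots,i(\Gamma+1)\}&&(1\le i\le q),\\
A'_i&=\{l+r:\ l\in A_i\}&&(1\le i\le q),\\
A''_l&=\{1,\dots,\Gamma\}\cup\{l\}&&(h-r<l\le h).
\end{aligned}$$

> **Algorithm $A^{\mathrm{lev}}$**
> **Input:** an instance of depth h ≥ Γ+1.
> **Output:** a feasible set.
> For each set $A_i$ and $A'_i$, compute a max-weight feasible subset of its jobs by Lemma 4;
> For each set $A''_l$, do the same by Lemma 5;
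> Return the heaviest subset found, together with all jobs of level 0.

**Theorem 5.** *Algorithm $A^{\mathrm{lev}}$ runs in polynomial time and returns a feasible set of weight at least OPT/ρ(h,Γ).*

*Proof.* Only the ratio remains to be proved. Give each $A_i$ and each $A''_l$ the coefficient 1/(r+1), and each $A'_i$ the coefficient r/(r+1). The coefficients sum to q + r/(r+1) = ρ(h,Γ).

Every level from 1 to h lies in sets of total coefficient at least one:

- a level l ≤ r lies in $A_1$ and in all r sets of the third kind;
- a level l with r < l ≤ h−r lies in one set of the first kind and one of the second;
- a level l > h−r lies in $A'_q$ and in $A''_l$.

Let $H^*$ be an optimal set and let $J_0$ be the set of jobs of level 0. Let v be the largest weight found in the subproblems, and write $\mu_A$ for the coefficient of A. Each set $H^*\cap J[A]$ is feasible, so
$$a(H^*\setminus J_0)\le\sum_A\mu_A\,a(H^*\cap J[A])\le\rho(h,\Gamma)\,v.$$
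The returned weight is $a(J_0)+v\ge a(H^*)/\rho(h,\Gamma)$. ∎

Since h < n and ρ(h,Γ) ≤ ⌈h/(Γ+1)⌉ for h ≥ 1, budgets proportional to the number of jobs give a constant ratio on every precedence graph.

**Corollary 1.** *If Γ ≥ cn for some c > 0, AnchRobPSP can be approximated within ratio ⌈1/c⌉ in polynomial time.*

### 4.3 Other Uncertainty Sets

Proposition 1 holds for general uncertainty sets, and the proofs of Theorems 1, 4 and 5 otherwise use Δ only through Lemma 1. That lemma holds whenever $\Delta\subseteq\mathbb R^J_+$ is bounded above by $\hat\delta$ and, for every set of at most Γ jobs, some δ ∈ Δ agrees with $\hat\delta$ on these jobs. The three theorems therefore extend to such sets, provided the values $L^\Delta_{ij}$ are given.

Every nonempty compact set has this property with Γ = 1 and $\hat\delta_i=\max_{\delta\in\Delta}\delta_i$. This gives the following.

**Corollary 2.** *Let $\Delta\subseteq\mathbb R^J_+$ be nonempty and compact, with the values $L^\Delta_{ij}$ and the set of uncertain jobs given. Then AnchRobPSP is polynomial for depth at most 2, and can be approximated in polynomial time within ratio h/2 for depth h ≥ 2.*

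## 5 Minimizing the Weight of Non-Anchored Jobs

When anchoring weights are rescheduling costs and most jobs can be anchored, it is more informative to approximate a(J∖H). Call this problem MinAnchRobPSP. It has the same optimal solutions as AnchRobPSP, so Theorems 2 and 4 apply to it.

Lemmas 2 and 3 make the method of Daboul, Held and Vygen (2023) available. The rounding in part (a) below goes back to Lovász (1975), in the form given by Aharoni, Holzman and Krivelevich (1996).

**Theorem 6.** *Let h ≥ Γ+2, N = N(h,Γ) and β = ⌈h/(Γ+1)⌉ = ⌈N/2⌉.*

*(a) On instances of depth at most h, MinAnchRobPSP can be approximated within ratio β, in time that is polynomial for fixed β.*

*(b) Assume the UGC. For fixed h, Γ and η > 0, ratio (N+2)/4 − η is NP-hard to achieve on uniform instances of depth at most h.*

*Proof.* (a) By Theorem 1, the obstructions can be listed by examining the sets of at most N ≤ 2β jobs. Let z be an optimal solution of the relaxation
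$$\min\Big\{\sum_{j\in J}a_jz_j:\ z\ge0,\ \sum_{j\in C}z_j\ge1\text{ for every obstruction }C\Big\}.$$
Partition the positive levels into β blocks of at most Γ+1 consecutive levels. By Lemma 2, an obstruction has no job of level 0 and at most two jobs in each block.

We choose random thresholds $\theta_1,\dots,\theta_\beta$, each uniform on [0,1/β], whose sum is always 1/2. This is possible because β ≥ 2. Draw ξ uniformly in [0,1], and group the values $\beta\theta_i$ in pairs (ξ, 1−ξ). If β is odd, use also one triple, equal to (ξ, ξ+½, 1−2ξ) if ξ < ½ and to (ξ, ξ−½, 2−2ξ) otherwise.

Let H consist of the jobs of level 0 and, for each i, the jobs j of block i with $z_j<\theta_i$. An obstruction C ⊆ H would satisfy
$$\sum_{j\in C}z_j<2\sum_i\theta_i=1,$$
so H is feasible. Job j is left out with probability at most $\beta z_j$. Hence the expected value of a(J∖H) is at most β times the optimum. The set H changes at O(n) values of ξ, so the best outcome can be found by enumeration.

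(b) Let k = ⌈(N+1)/2⌉, which is at least 2, and take (V,E) from Proposition 2. Let $U=V\times\{\lambda_1,\dots,\lambda_N\}$, with an arc $(u,\lambda_i)\to(v,\lambda_j)$ whenever (u,v) ∈ E and i < j. Take ω = k−2. By (4), a set is admissible if and only if it contains no path with k vertices.

In the Yes case, keep at every level the vertices with a nonzero color. A path through k colored vertices uses every color, so this set is admissible. It omits at most N(1/k+ε)|V| vertices.

In the No case, let X be admissible and choose any k levels. Fewer than ε|V| elements of V appear in X at all of these levels. Otherwise they would contain a cycle, and hence a walk with k vertices, which lifts to a path of X through the chosen levels. So all but at most $2^N\varepsilon|V|$ elements of V appear in X at no more than k−1 levels. Thus X omits at least $(N-k+1)(1-2^N\varepsilon)|V|$ vertices.

Apply Lemma 3 with $B=\lceil n_0/\varepsilon\rceil$. By (3), the minimum number of non-anchored jobs lies between B(|U|−α) and B(|U|−α+ε). As ε tends to 0, the gap between the two cases tends to k(N−k+1)/N, which is at least (N+2)/4. ∎

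## 6 Conclusion

The passage from box uncertainty to small budgets is governed by the depth of the project. AnchRobPSP remains polynomial for exactly one level beyond the budget, unless P = NP. From there on, under the UGC and P ≠ NP, the best approximation ratio is q + r/(r+1), and it is reached by at most 2q+r minimum cut computations. The same ratio is optimal for arbitrary data and for unit weights with identical deviations.

For the weight of non-anchored jobs, the exact ratio is not determined here: the bounds (N+2)/4 and ⌈N/2⌉ leave a gap similar to the one left by Daboul, Held and Vygen for the time-cost tradeoff problem. Another perspective is computational. The proof of Theorem 5 provides both a feasible set and an upper bound on the optimum, and it would be useful to evaluate them within the existing mixed integer formulations.

## References

Aharoni R, Holzman R, Krivelevich M (1996) On a theorem of Lovász on covers in r-partite hypergraphs. *Combinatorica* 16.

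Baker BS (1994) Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41.

Bendotti P, Brunod Indrigo L, Chrétienne P, Escoffier B. Anchor-robust project scheduling with time-dependent job durations. Preprint hal-03932620.

Bendotti P, Chrétienne P, Fouilhoux P, Pass-Lanneau A (2021) Dominance-based linear formulation for the Anchor-Robust Project Scheduling Problem. arXiv:2106.12055.

Bendotti P, Chrétienne P, Fouilhoux P, Pass-Lanneau A (2023) The Anchor-Robust Project Scheduling Problem. *Operations Research*, doi:10.1287/opre.2022.2315. Theorem numbers refer to the preprint version.

Bendotti P, Chrétienne P, Fouilhoux P, Quilliot A (2017) Anchored reactive and proactive solutions to the CPM-scheduling problem. *European Journal of Operational Research* 261(1):67–74.

Bertsimas D, Sim M (2004) The price of robustness. *Operations Research* 52(1):35–53.

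Daboul S, Held S, Vygen J (2023) Approximating the discrete time-cost tradeoff problem with bounded depth. *Mathematical Programming* 197.

Guruswami V, Lee E (2016) Simple proof of hardness of Feedback Vertex Set. *Theory of Computing* 12(6):1–11.

Hochbaum DS (1983) Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Applied Mathematics* 6.

Khot S (2002) On the power of unique 2-prover 1-round games. *Proceedings of STOC*.

Lovász L (1975) On minimax theorems of combinatorics. *Matematikai Lapok* 26 (in Hungarian).

OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math.

Pass-Lanneau A (2021) *Anchored solutions in robust combinatorial optimization*. PhD thesis, Sorbonne Université.

Poljak S (1974) A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae* 15.

Schrijver A (2003) *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

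Svensson O (2013) Hardness of vertex deletion and project scheduling. *Theory of Computing* 9. arXiv:1206.3408.
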